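# Bounding probability of small deviation at a given variance: The binomial distribution is the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of independent mean-zero random variables with values in $[-A,B]$, and let $D$ be its variance. Guo, He, Ling and Liu [1] bound $\mathrm{Prob}[S\ge\delta]$ by a moment problem when $D$ is small and by the Berry–Esseen theorem when $D$ is large. We ask for the true worst case at a given $D$. For $0\le\delta\le A+B$ we prove one incomplete beta bound, valid for every $D$ and any number of summands. A binomial distribution attains it whenever $D$ and $\delta$ fit the binomial lattice. As an application, for $|X_i|\le K$ and every $\delta\ge0$, we replace the Berry–Esseen error $0.56K/\sqrt D$ in the upper tail bound by $K/\sqrt{2\pi D}$. This constant is optimal.

**Keywords:** probability of small deviation, sum of random variables, Berry–Esseen theorem, binomial distribution, cap move

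## 1. Introduction

Let $X_1,\dots,X_n$ be independent with $\mathbb E[X_i]=0$ and $-A\le X_i\le B$, where $A,B>0$. We call $S=\sum_i X_i$ an *admissible sum*, write $D=\mathrm{Var}(S)$, and look for upper bounds on
$$\mathrm{Prob}[S\ge\delta].\tag{1}$$
Hoeffding's inequality [2] is trivial at $\delta=0$. So is the comparison with binomial tails by Bentkus [3], which loses a factor $e^2/2$.

For small $\delta$ there are two standard tools. One is the moment approach of He, Zhang and Zhang [4]. The other is the Berry–Esseen theorem, which for $|X_i|\le K$ gives
$$\mathrm{Prob}[S\ge\delta]\le 1-\Phi\Big(\frac{\delta}{\sqrt D}\Big)+c_0\frac K{\sqrt D}.\tag{2}$$
Here $\Phi$ is the standard normal cdf, and one may take $c_0=0.5583$ [5]. Guo et al. [1] use $c_0=0.56$ and switch between the two tools according to the value of $D$. This suggests a question that we have not seen asked: *given $A$, $B$ and the exact variance $D$, which sum makes (1) largest?*

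The application in [1] was Feige's conjecture [6]. It has since been proved [7, 8], building on Vlassis and Thomas [9]. Ling [10] then proved Samuels' conjecture, and Han and Nie [11] refined it. These results use no upper bound on the summands, and do not capture the convergence of (1) to $1/2$ as $D$ grows. Sharp results for Bernoulli summands include Hoeffding's comparison [12] and Liu's recent variance-free bound at the mean [13].

Optimal Berry–Esseen constants are known asymptotically [14, 15] and for binomial distributions [16, 17]. In particular, Hipp and Mattner [16] obtained $1/\sqrt{2\pi}$ for the symmetric binomial distribution. Keller and Klein [18] raised the corresponding question for weighted sums of random signs.

Our first contribution is Theorem 3.1. For $0\le\delta\le A+B$, it bounds (1) by the tail of a sum of $D/(AB)$ mean-zero variables with values in $\{-A,B\}$. The incomplete beta function interpolates this tail when the parameters are not integers. Our second contribution, Theorem 4.1, shows that the best constant in (2) for $\delta\ge0$ is $c_0=1/\sqrt{2\pi}$. Neither result assumes symmetry or identical distributions. Table 1 compares the bounds.

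**Table 1:** Upper bounds on $\mathrm{Prob}[S\ge0]$ for $|X_i|\le1$, to four decimals.

| Source | Method | $D=2$ | $D=4$ | $D=16$ |
|---|---|---|---|---|
| [4] | moments, with $\mathbb E[S^4]\le 3D^2+D$ | 0.8674 | 0.8572 | 0.8485 |
| [1] | (2) with $c_0=0.56$ | 0.8960 | 0.7800 | 0.6400 |
| Theorem 4.1 | (2) with $c_0=1/\sqrt{2\pi}$ | 0.7821 | 0.6995 | 0.5997 |
| Theorem 3.1 | exact maximum | 0.7500 | 0.6875 | 0.5982 |

The proof has the following steps.

- We compare both $\mathrm{Prob}[S\ge\delta]$ and $\mathrm{Prob}[S<\delta]$ with the truncated moment $m=\mathbb E[S\mathbf 1_{S\ge\delta}]$, which cancels at the end.
- Each comparison is an induction that truncates one summand at a time. This scheme comes from Ling's deletion argument [10] and the *cap moves* of Han and Nie [11].
- The new ingredient is to select the truncation by comparison with the slope $m/D$, and to track the variance that it removes.
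- The resulting recursions are linear, and two beta integrals control them.

## 2. A beta formulation of the bound

For real $\delta$ and $D$, put
$$k=\frac{D+B\delta}{B(A+B)},\qquad l=\frac{D-A\delta}{A(A+B)},\qquad w_{\delta,D}(v)=(1-Bv)^{k-1}(1+Av)^{l}.$$
Thus $kB-lA=\delta$ and $k+l=D/(AB)$. Define
$$U(\delta,D)=\int_0^{1/B}w_{\delta,D}(v)\,dv,\qquad V(\delta,D)=\int_{-1/A}^0w_{\delta,D}(v)\,dv.$$
The first integral is finite when $k>0$, and the second when $l>-1$. Negative $D$ is allowed in these definitions. Let $\rho=A/(A+B)$. When both integrals are finite, the substitution $y=\rho(1-Bv)$ gives
$$G(\delta,D):=\frac{U}{U+V}=I_\rho(k,l+1),\tag{3}$$
where $I_\rho$ is the regularized incomplete beta function.

Let $Q(v)=(1-Bv)(1+Av)$ and $\psi(v)=\int_0^v x\,dx/Q(x)\ge0$. Then $w_{\delta,D}=w_{\delta,0}\,e^{-D\psi}$. Direct differentiation, with $w=w_{\delta,D}$, gives
$$\big((1-Bv)w\big)'=-\frac{\delta+Dv}{1+Av}\,w,\tag{4}$$
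$$(Qw)'=\big(A-\delta-(D+AB)v\big)w,\tag{5}$$
$$\Big(\frac{Qw\psi}{v}\Big)'=w-\Big(D+\frac{1+(\delta-B)v}{v^2}\Big)\psi w.\tag{6}$$

**Lemma 2.1.** *Both $U$ and $V$ are nonincreasing in $D$. Moreover:*

- *if $\delta\ge0$, then $(D+B\delta)U(\delta,D)$ is nondecreasing on $D>-B\delta$;*
- *if $\delta\le A+B$, then $DV(\delta,D)$ is nondecreasing on $D>0$.*

**Proof.** The first claim follows from $\partial_Dw=-\psi w$. In each of the other two cases, $Qw\psi/v$ tends to zero at both ends of the relevant interval. Hence the right side of (6) integrates to zero there.

On $(0,1/B)$ with $\delta\ge0$, we have $(1+(\delta-B)v)/v^2\ge\delta/v\ge B\delta$. Therefore $U+(D+B\delta)\partial_DU\ge0$.

On $(-1/A,0)$ with $\delta\le A+B$, we have $1+(\delta-B)v\ge0$. Therefore $V+D\,\partial_DV\ge0$. ∎

The next two lemmas are the recursions needed for the induction.

**Lemma 2.2.** *Let $\delta\ge0$, $D>0$ and $U=U(\delta,D)$. If $D\le A\delta$, then $\delta U\ge1$. If $D\ge A\delta$ and $0\le a\le A$, then $U_1=U(\delta+a,D-aB)$ satisfies*
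$$U_1\le U,\qquad a+(D-a\delta)U_1\le DU.$$

**Proof.** Integrating (4) gives
$$\int_0^{1/B}\frac{\delta+Dv}{1+Av}\,w\,dv=1.\tag{7}$$
If $D\le A\delta$, the fraction is at most $\delta$, which proves the first claim.

Next, $U_1=\int_0^{1/B}(1+Av)^{-a/A}w\,dv\le U$. As functions of $a\in[0,A]$, both $U_1$ and $D-a\delta$ are nonnegative, nonincreasing and convex. So $f(a)=a+(D-a\delta)U_1$ is convex. Clearly $f(0)=DU$. The identity
$$A\,\frac{\delta+Dv}{1+Av}=D-\frac{D-A\delta}{1+Av}$$
and (7) give $f(A)=DU$. Hence $f\le DU$ on $[0,A]$. ∎

**Lemma 2.3.** *Let $\delta\le A+B$, $0<a\le A$, $0<b\le B$ and $D\ge ab$. Then $V_1=V(\delta-b,D-ab)$ satisfies*
$$(a+b-\delta)V_1\le1,\qquad DV(\delta,D)\le b+\big(D-b(a+b-\delta)\big)V_1.$$

**Proof.** Put $\hat D=D+b(A-a)\ge D$, so that $D-ab=\hat D-Ab$. Let $w_1=w_{\delta-b,\hat D-Ab}$. Integrating (5) for $w_1$ over $(-1/A,0)$ gives
$$1=(A+b-\delta)V_1+\big(\hat D+A(B-b)\big)\int_{-1/A}^0|v|\,w_1\,dv.$$
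This proves the first claim, and also $\hat D\int|v|w_1\,dv\le1-(A+b-\delta)V_1$.

For $v<0$, Bernoulli's inequality gives
$$w_{\delta,\hat D}=(1+B|v|)^{b/B}w_1\le(1+b|v|)w_1.$$
By Lemma 2.1,
$$DV(\delta,D)\le\hat DV(\delta,\hat D)\le\hat DV_1+b-b(A+b-\delta)V_1.$$
Substituting $\hat D-Ab=D-ab$ gives the second claim. ∎

## 3. A combination of two one-sided inequalities

**Theorem 3.1.** *Let $S$ be an admissible sum with variance $D>0$, and let $0\le\delta\le A+B$. Put $N=D/(AB)$, $\rho=A/(A+B)$ and $k=N\rho+\delta/(A+B)$. Then*
$$\mathrm{Prob}[S\ge\delta]\le G(\delta,D)=I_\rho(k,N-k+1).$$
*If $N$ and $k$ are integers, the right side is $\mathrm{Prob}[\mathrm{Bin}(N,\rho)\ge k]$. It is then attained by $N$ independent mean-zero variables with values in $\{-A,B\}$.*

For every positive integer $N$, the choice $k=\lceil N\rho\rceil$ gives a case of equality in the stated range of $\delta$.

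Throughout the proof we write
$$p=\mathrm{Prob}[S\ge\delta],\qquad q=1-p,\qquad m=\mathbb E[S\mathbf 1_{S\ge\delta}].$$
Since $\mathbb E[S]=0$, we have $m=-\mathbb E[S\mathbf 1_{S<\delta}]\ge0$, and
$$\mathbb E(S-\delta)_+=m-\delta p,\qquad \mathbb E(\delta-S)_+=m+\delta q.\tag{8}$$

We may assume that all summands have finite support. Indeed, by Richter's theorem [19], the integrals of finitely many integrable functions under a probability measure are matched by a finitely supported probability measure on the same space. We apply this to one summand at a time, preserving its mean, its variance, $p$ and $m$. All inductions below are on the total number of atoms of the summands.

### 3.1. Choosing a cap

Let $Y$ be a nonconstant, finitely supported, mean-zero variable, and let $c<\max Y$ be an atom. Write $Y\wedge c=\min(Y,c)$ and put
$$h=\mathbb E(Y-c)_+,\qquad Y'=Y\wedge c+h,\qquad r=c+h,\qquad s=\frac{\mathbb E[Y(Y-c)_+]}{h}.$$
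Since $h=-\mathbb E[Y\wedge c]$ and $r=\mathbb E\max(Y,c)$, we have $0<h\le-\min Y$ and $0\le r\le\max Y$. Thus $Y'$ has mean zero, has fewer atoms than $Y$, and takes values in $[\min Y,\max Y]$.

The numerator of $s$ is the covariance of two nonconstant nondecreasing functions of $Y$, so $0<s\le\max Y$. Finally,
$$\mathrm{Var}(Y)-\mathrm{Var}(Y')=\mathbb E[(Y-c)_+(Y+c)]+h^2=h(s+r).\tag{9}$$

Part (a) of the next lemma is a discrete form of the averaging argument in [11, Lemma 2.5].

**Lemma 3.2.** *Let $g$ be a real function, and define $J(y)=\mathbb E\,g(Y\wedge y)$ on the atoms of $Y$.*

*(a) If $\mathbb E[Yg(Y)]\le0$, then $J$ attains its maximum at an atom $c<\max Y$.*

*(b) If $c$ maximizes $J$, then $J(c)\le g(c)$.*

*(c) If $c<\max Y$ and both $c$ and $\max Y$ maximize $J$, then $\mathbb E[Y(g(Y)-g(Y\wedge c))]\ge0$.*

**Proof.** Let $y_1<\dots<y_\nu$ be the atoms and let $J_j=J(y_j)$. Then
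$$J_{j+1}-J_j=\mathrm{Prob}[Y>y_j]\,\big(g(y_{j+1})-g(y_j)\big).$$
For $1\le j<\nu$ put $\mu_j=\mathbb E[Y\mid Y>y_j]$ and $\tau_j=\mathrm{Prob}[Y\le y_j]/\mathrm{Prob}[Y>y_j]$. With $\mu_0=\tau_0=0$, both sequences are strictly increasing.

Let $c=y_i$. Expand $g$ in its increments and sum by parts. For $i<\nu$ this gives
$$\begin{aligned}\mathbb E[Y(g(Y)-g(Y\wedge c))]&=\sum_{i\le j<\nu}\mu_j(J_{j+1}-J_j)\\&=\mu_i(J_\nu-J_i)+\sum_{i<j<\nu}(\mu_j-\mu_{j-1})(J_\nu-J_j).\end{aligned}$$
This proves (c). For $i=1$ the left side is $\mathbb E[Yg(Y)]$, and the right side is positive if $J_\nu>J_j$ for all $j<\nu$. This proves (a). In the same way,
$$g(c)-J_i=\sum_{j<i}\tau_j(J_{j+1}-J_j)=\sum_{j<i}(\tau_j-\tau_{j-1})(J_i-J_j),$$
which proves (b). ∎

**Lemma 3.3.** *Let $D>0$, let $\delta$ be real, and put $\lambda=m/D$. In each statement below, $S'$ is an admissible sum whose summands have fewer atoms in total than those of $S$, and $D'$ is its variance.*

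*(i) There are $S'$, $a\in(0,A]$, $r\in[0,D/a)$ and $\varepsilon\in[0,\lambda a]$ such that the quantities $p',m'$ of $S'$ at threshold $\delta+a$ satisfy*
$$p'=p-\varepsilon,\qquad m'\le m-\delta\varepsilon-\lambda ar,\qquad D'\ge D-aB-ar.$$

*(ii) There are $S'$, $a\in(0,A]$, $b\in(0,B]$ and $\varepsilon\ge\lambda b$ such that the quantities $q',m'$ of $S'$ at threshold $\delta-b$ satisfy*
$$q'=q-\varepsilon,\qquad m'\ge m-(a+b-\delta)\varepsilon,\qquad D'\le D-ab.$$

**Proof.** (i) Let $T_i=S-X_i$ and $P_i(y)=\mathrm{Prob}[T_i+y\ge\delta]$. By independence,
$$\sum_i\mathbb E\big[X_i(P_i(X_i)-\lambda X_i)\big]=m-\lambda D=0.$$
Choose a nonconstant $Y=X_i$ whose term is nonpositive, and drop the index $i$. Take $c$ from Lemma 3.2(a) with $g(y)=P(y)-\lambda y$. Set $S'=T+Y'$ and $a=h$. By (9), $D'\ge D-aB-ar$ and $ar<D$.

We have $p'=\mathbb E\,P(Y\wedge c)$, so $\varepsilon=p-p'\ge0$. Also $J(c)=p'+\lambda a$ and $J(\max Y)=p$. Maximality of $J(c)$ gives $\varepsilon\le\lambda a$, and Lemma 3.2(b) gives $P(c)\ge p'+\lambda r$.

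Pointwise,
$$(T+Y-\delta)_+-(T+Y\wedge c-\delta)_+\ge(Y-c)_+\mathbf 1_{T+c\ge\delta}.$$
Taking expectations and using (8),
$$m-m'-\delta\varepsilon+ap'\ge aP(c)\ge ap'+\lambda ar.$$
This is the required bound on $m'$.

(ii) Now let $Y_i=-X_i$ and $P_i(y)=\mathrm{Prob}[T_i-y<\delta]$. Then
$$\sum_i\mathbb E\big[Y_i(\lambda Y_i-P_i(Y_i))\big]=\lambda D-m=0.$$
Again choose a nonconstant $Y=Y_i$ whose term is nonpositive.

For each atom $c<\max Y$, let $h_c=\mathbb E(Y-c)_+$ and $\varepsilon_c=\mathbb E[P(Y)-P(Y\wedge c)]$. For $g(y)=\kappa y-P(y)$ we have
$$J(c)-J(\max Y)=\varepsilon_c-\kappa h_c.$$
Lemma 3.2(a) with $\kappa=\lambda$ shows that $\max_c\varepsilon_c/h_c\ge\lambda$.

Now let $\kappa$ be this maximum and let $c$ attain it. Then both $c$ and $\max Y$ maximize $J$. Set $S'=T-Y'$, $b=h$, $a=s$ and $\varepsilon=\varepsilon_c=\kappa b$. Then $q'=q-\varepsilon$, and (9) gives $D'\le D-ab$. Parts (b) and (c) of Lemma 3.2 give
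$$P(c)\le q'+\kappa r,\qquad\mathbb E\big[Y(P(Y)-P(Y\wedge c))\big]\le a\varepsilon.$$

Pointwise,
$$(\delta-T+Y)_+-(\delta-T+Y\wedge c)_+\le(Y-c)_+\mathbf 1_{T-Y<\delta}.$$
Taking expectations and using (8),
$$\begin{aligned}m-m'+\delta\varepsilon+bq'&\le\mathbb E[(Y-c)_+P(Y)]\\&=bP(c)+\mathbb E\big[(Y-c)(P(Y)-P(Y\wedge c))\big]\\&\le bq'+(r+a-c)\varepsilon.\end{aligned}$$
Since $r-c=b$, this is the required bound on $m'$. ∎

### 3.2. Comparing both sides with the truncated moment

**Proposition 3.4.** *For every admissible sum with $D>0$,*
$$p\le U(\delta,D)\,m\quad\text{if }\delta\ge0,\tag{10}$$
$$q\ge V(\delta,D)\,m\quad\text{if }\delta\le A+B.\tag{11}$$

**Proof.** When $D=0$, inequality (10) holds trivially for $\delta>0$, and (11) holds trivially for $\delta<A+B$. These serve as base cases, because the moves of Lemma 3.3 strictly raise and strictly lower the threshold, respectively.

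*Inequality (10).* If $D\le A\delta$, then $Um\ge U\delta p\ge p$ by Lemma 2.2. Otherwise apply Lemma 3.3(i), and let $U_1=U(\delta+a,D-aB)$. By Lemma 2.1,
$$U(\delta+a,D')\le U(\delta+a,D-aB-ar)\le\frac{D+B\delta}{D+B\delta-ar}\,U_1\le\frac{D}{D-ar}\,U_1.$$
Also,
$$0\le m'\le\frac{D-ar}{D}\,m-\delta\varepsilon\le\frac{D-ar}{D}\,(m-\delta\varepsilon).$$
The induction hypothesis for $S'$ therefore gives
$$p=\varepsilon+p'\le\varepsilon+U_1(m-\delta\varepsilon).$$
The right side is affine in $\varepsilon\in[0,\lambda a]$. Its values at the endpoints are $U_1m$ and $\lambda\big(a+(D-a\delta)U_1\big)$. Both are at most $Um$ by Lemma 2.2.

*Inequality (11).* Apply Lemma 3.3(ii), and let $V_1=V(\delta-b,D-ab)$. Since $0\le D'\le D-ab$ and $m'\ge0$, the induction hypothesis and Lemma 2.1 give $q'\ge V_1m'$. Hence
$$q=\varepsilon+q'\ge V_1m+\varepsilon\big(1-(a+b-\delta)V_1\big).$$
By Lemma 2.3 the coefficient of $\varepsilon$ is nonnegative, so we may replace $\varepsilon$ by $\lambda b$. The same lemma then gives
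$$q\ge\lambda\Big(b+\big(D-b(a+b-\delta)\big)V_1\Big)\ge\lambda DV(\delta,D)=V(\delta,D)\,m.\qquad∎$$

**Proof of Theorem 3.1.** For $0\le\delta\le A+B$, both (10) and (11) apply. They give $Vp\le UVm\le U(1-p)$, that is, $p\le U/(U+V)$. Now use (3).

For integers $N$ and $k$, the identity $I_\rho(k,N-k+1)=\mathrm{Prob}[\mathrm{Bin}(N,\rho)\ge k]$ is standard. The sum of $N$ independent mean-zero variables on $\{-A,B\}$ has variance $NAB$ and is distributed as $(A+B)\mathrm{Bin}(N,\rho)-NA$. It reaches $\delta$ exactly when the binomial variable reaches $k$. ∎

## 4. Example: the best constant in the Berry–Esseen step

### 4.1. Variables bounded in absolute value

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be independent with $\mathbb E[X_i]=0$ and $|X_i|\le K$, and let their sum $S$ have variance $D>0$. Then*
$$\mathrm{Prob}[S\ge\delta]\le\begin{cases}\dfrac12+\dfrac{K-\delta}{\sqrt{2\pi D}},&0\le\delta\le K,\\[3mm]1-\Phi\Big(\dfrac{\delta-K}{\sqrt{D+K\delta}}\Big),&\delta\ge K.\end{cases}\tag{12}$$
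*Consequently, for every $\delta\ge0$,*
$$\mathrm{Prob}[S\ge\delta]\le1-\Phi\Big(\frac\delta{\sqrt D}\Big)+\frac{K}{\sqrt{2\pi D}}.\tag{13}$$
*The constant $1/\sqrt{2\pi}$ cannot be lowered, even at $\delta=0$.*

**Proof.** By scaling, take $A=B=K=1$. Write $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$. For $\delta\le2$, inequality (12) follows from Theorem 3.1 and parts (a) and (b) of Lemma A.1 in the appendix.

We prove the second line of (12) for all $\delta\ge1$ by induction on the number of atoms. It is trivial for $D=0$, so let $D>0$ and $\delta>2$. Put
$$\zeta(t)=\frac{t-1}{\sqrt{D+t}},\qquad H(t)=\bar\Phi(\zeta(t))\qquad(t\ge1).$$
The function $\zeta$ is concave and nonnegative, so $H$ is convex. Also, $H(t)$ is nondecreasing in $D$.

Apply Lemma 3.3(ii). By (10), $\varepsilon\ge bm/D\ge bp/(DU)$, where $U=U(\delta,D)$. Since $\delta-b>1$ and $D'\le D$, the induction hypothesis and convexity give
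$$p\Big(1+\frac b{DU}\Big)\le p+\varepsilon\le H(\delta-b)\le H(\delta)+b\big(H(\delta-1)-H(\delta)\big).$$
Thus $p\le H(\delta)$ follows once we show
$$H(\delta-1)-H(\delta)\le\frac{H(\delta)}{DU}.\tag{14}$$

Write $\zeta=\zeta(\delta)$ and $z=(\delta-1)/(D+\delta)\in(0,1)$. Since $\zeta-\zeta(\delta-1)\le1/\sqrt{D+\delta}$ and $\varphi(\zeta-y)\le\varphi(\zeta)e^{\zeta y}$,
$$H(\delta-1)-H(\delta)\le\frac{\varphi(\zeta)}{\sqrt{D+\delta}}\cdot\frac{e^z-1}{z}\le\frac{\varphi(\zeta)}{\sqrt{D+1}}.$$
The last step uses $(e^z-1)/z\le(1-z)^{-1/2}$, which holds coefficient by coefficient. On the other hand, Lemma A.1(c) and $\zeta\le(\delta-1)/\sqrt D$ give
$$DU\le\sqrt D\int_0^\infty e^{-\zeta y-y^2/2}\,dy=\frac{\sqrt D\,H(\delta)}{\varphi(\zeta)}.$$
These two estimates prove (14), and hence (12).

For $\delta\le1$, inequality (13) follows from (12) and $\bar\Phi(x)\ge\frac12-x/\sqrt{2\pi}$ for $x\geq0$. For $\delta\ge1$, fix $x=\delta/\sqrt D$ and let $\eta(t)=(x-t)/\sqrt{1+tx}$ for $t\ge0$. Then
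$$-\eta'(t)=\frac{1+\frac12tx+\frac12x^2}{(1+tx)^{3/2}}\le\frac{1+\frac32tx+\frac12(x-t)^2}{(1+tx)^{3/2}}\le1+\frac{\eta(t)^2}2\le e^{\eta(t)^2/2}.$$
So the derivative of $\bar\Phi(\eta(t))$ is at most $1/\sqrt{2\pi}$. Integrating from $0$ to $1/\sqrt D$ shows that (12) implies (13).

Finally, for a sum of $D=2j$ random signs,
$$\mathrm{Prob}[S\ge0]-\frac12=\frac12\binom{2j}{j}4^{-j}\sim\frac1{\sqrt{2\pi D}}\qquad(j\to\infty).\qquad∎$$

### 4.2. The bounded sum behind Feige's inequality

The application in [1] rests on lower bounds for the probability that $\sum_iY_i$ stays below $\xi$. There the $Y_i$ are independent with mean zero, $-\xi\le Y_i\le1$, and the total variance is $D$. Theorem 3.1 with $A=\delta=\xi$ and $B=1$ gives
$$\mathrm{Prob}\Big[\sum_iY_i<\xi\Big]\ge1-I_{\xi/(1+\xi)}\Big(k,\frac k\xi\Big),\qquad k=\frac{D+\xi}{1+\xi}.$$

For the value $\xi=0.2$ used in [1], this is the exact minimum whenever $k$ is a positive integer. It then equals $\mathrm{Prob}[\mathrm{Bin}(6k-1,1/6)<k]$. Table 2 compares it with the Berry–Esseen bound $F_1=\Phi(\xi/\sqrt D)-0.56/\sqrt D$ of [1], and with the sharp variance-free bound of [7, 8].

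**Table 2:** Lower bounds for $\xi=0.2$, to four decimals.

| $D$ | $F_1$ in [1] | $1/e$ [7, 8] | Exact minimum |
|---|---|---|---|
| 1.0 | 0.0193 | 0.3679 | 0.4019 |
| 2.2 | 0.1761 | 0.3679 | 0.4307 |
| 3.4 | 0.2395 | 0.3679 | 0.4435 |

## 5. Summary

For thresholds within one span $A+B$ above the mean, the binomial distribution maximizes the tail among bounded sums of the same variance, whenever the parameters fit its lattice. Its beta interpolation is an upper bound for all other parameters in that range. This yields the optimal constant in (2) for all $\delta\ge0$. Lower tails are covered by replacing $S$ with $-S$.

Three questions are left open here.

- We do not determine the exact maximum when $N$ or $k$ is not an integer.
- We do not determine the largest range of $\delta$ in Theorem 3.1. Some restriction is necessary, since an admissible sum of variance $NAB$ can exceed the largest binomial value $NB$.
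- We do not prove (13) for $\delta<0$. That would give the two-sided bound $\sup_x|\mathrm{Prob}[S\le x]-\Phi(x/\sqrt D)|\le K/\sqrt{2\pi D}$.

## Appendix A

Let $A=B=1$, $D>0$ and $\omega(\theta)=(\cosh\theta)^{-D-1}$. The substitution $v=\tanh\theta$ turns $w_{\delta,D}(v)\,dv$ into $e^{(1-\delta)\theta}\omega(\theta)\,d\theta$. With all integrals below taken over $(0,\infty)$, we obtain for $0\le\delta\le2$
$$G(\delta,D)-\frac12=\frac{\int\sinh((1-\delta)\theta)\,\omega\,d\theta}{2\int\cosh((1-\delta)\theta)\,\omega\,d\theta}.\tag{15}$$

**Lemma A.1.**

*(a) If $0\le\delta\le1$, then $G(\delta,D)\le\frac12+(1-\delta)/\sqrt{2\pi D}$.*

*(b) If $1\le\delta\le2$, then $G(\delta,D)\le\bar\Phi\big((\delta-1)/\sqrt{D+1}\big)$.*

*(c) If $\delta\ge1$, then $U(\delta,D)\le\int e^{-(\delta-1)y-Dy^2/2}\,dy$.*

**Proof.** (a) Let $u=1-\delta$ and $\Omega(\theta)=\int_\theta^\infty\omega$. Since $\omega$ is log-concave, $\Omega/\omega$ is nonincreasing. Fubini's theorem and Chebyshev's inequality for oppositely monotone functions give
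$$\int\sinh(u\theta)\,\omega=u\int\cosh(u\theta)\,\Omega\le u\,\frac{\int\theta\omega}{\int\omega}\int\cosh(u\theta)\,\omega.$$
By (15), it suffices to prove $\int\theta\omega\big/\int\omega\le\sqrt{2/(\pi D)}$.

We use Lazarević's inequality $\theta\le\sinh\theta\,(\cosh\theta)^{-1/3}$. It holds because the derivative of the right side is $\frac23(\cosh\theta)^{2/3}+\frac13(\cosh\theta)^{-4/3}\ge1$. Hence $\int\theta\omega\le1/(D+\frac13)$.

Watson [20] proved that $\Gamma(x+1)/\Gamma(x+\frac12)\le\sqrt{x+1/\pi}$ for $x\ge0$. Therefore
$$\int\omega=\frac{\sqrt\pi\,\Gamma(\frac{D+1}2)}{2\,\Gamma(\frac D2+1)}\ge\sqrt{\frac{\pi}{2(D+2/\pi)}}.$$
The claim follows from $D(D+2/\pi)\le(D+\frac13)^2$.

(b) Let $u=\delta-1$. By (15), $1-2G$ is the mean of $\tanh(u\theta)$ under the density proportional to $\cosh(u\theta)\omega(\theta)$. The function $\omega(\theta)e^{(D+1)\theta^2/2}$ is nondecreasing, because $\tanh\theta\le\theta$. So replacing $\omega$ by $e^{-(D+1)\theta^2/2}$ cannot increase this mean. After the replacement, the mean equals $2\Phi(u/\sqrt{D+1})-1$.

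(c) Substitute $y=\sqrt{2\log\cosh\theta}$, so that $y\le\theta\le\sinh\theta$. Then $e^{-(\delta-1)\theta}\le e^{-(\delta-1)y}$, and
$$\omega\,d\theta=e^{-Dy^2/2}\frac{y}{\sinh\theta}\,dy\le e^{-Dy^2/2}\,dy.\qquad∎$$

## References

[1] J. Guo, S. He, Z. Ling, Y. Liu, Bounding probability of small deviation on sum of independent random variables: Combination of moment approach and Berry–Esseen theorem, arXiv:2003.03197 (2020).

[2] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[3] V. Bentkus, On Hoeffding's inequalities, Ann. Probab. 32 (2004) 1650–1673.

[4] S. He, J. Zhang, S. Zhang, Bounding probability of small deviation: A fourth moment approach, Math. Oper. Res. 35 (2010) 208–232.

[5] I. Shevtsova, On the absolute constants in the Berry–Esseen inequality and its structural and nonuniform improvements, Inform. Primen. 7 (2013) 124–125.

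[6] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, SIAM J. Comput. 35 (2006) 964–984.

[7] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980 (2026).

[8] Z. Nie, J. Wei, On Feige's conjecture, arXiv:2607.24528 (2026).

[9] N. Vlassis, P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, arXiv:2607.08415 (2026).

[10] Zhi Ling, On Samuels' conjecture, arXiv:2608.18392 (2026).

[11] Y. Han, Z. Nie, A sharp refinement of Samuels' inequality via cap moves, arXiv:2608.22816 (2026).

[12] W. Hoeffding, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 27 (1956) 713–721.

[13] S. Liu, A sharp bound for weighted Bernoulli sums at their means, arXiv:2612.17934 (2026).

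[14] C.-G. Esseen, A moment inequality with an application to the central limit theorem, Skand. Aktuarietidskr. 39 (1956) 160–170.

[15] G. P. Chistyakov, A new asymptotic expansion and asymptotically best constants in Lyapunov's theorem I–III, Theory Probab. Appl. 46–47 (2002–2003).

[16] C. Hipp, L. Mattner, On the normal approximation to symmetric binomial distributions, Theory Probab. Appl. 52 (2008) 516–523.

[17] J. Schulz, The optimal Berry–Esseen constant in the binomial case, Dissertation, Universität Trier (2016).

[18] N. Keller, O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, Adv. Math. 407 (2022) 108558.

[19] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Dtsch. Ges. Versicherungsmath. 3 (1957) 147–162.

[20] G. N. Watson, A note on Gamma functions, Edinburgh Math. Notes 42 (1959) 7–9.
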